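# Not All Mice Are Alike: Learning-Based Frequency Estimation from the Oracle's Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-based algorithms for frequency estimation score each stream element with a trained oracle and count the $B$ highest-scoring elements exactly. For a Zipfian stream with $N$ distinct elements, the Cutoff-Median Sketch of Servan-Schreiber, Wagner, Indyk and Kraska has absolute error $O(\log(N/B))$, weighted error $O(N/B)$, and relative error about $1/2$. Later algorithms reach the same weighted error.

We give a one-pass algorithm that uses the same oracle interface and $O(B+\log N)$ counters, and that also exploits the order of the scores below the cutoff. If the oracle is correct at every cutoff, the three errors become $O(\log^2(N/B)/B)$, $O(N/B^2)$ and $O(1/B)$. The bounds degrade smoothly with the fraction of heavy-hitters that the oracle misses. If the oracle is correct only at the cutoff $B$, we retain the first two earlier bounds and lower the relative error to $\sqrt2-1$, which is optimal for $o(N)$ bits of memory. We also prove lower bounds of matching form at every level of oracle accuracy.

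## 1 Introduction

A frequency estimation algorithm reads a stream once, keeps a small summary, and then reports approximately how often any given element occurred. Hsu *et al.* [13] showed that a learned model helps with this task. The model picks out the frequent elements (the **elephants**), which get their own counters, and a hashing-based sketch handles the rest (the **mice**).

Servan-Schreiber *et al.* [18] found that the sketch can be dropped. Their algorithm counts the $B$ highest-scoring elements and gives a single common answer for all mice. On Zipfian streams this reduces the absolute, weighted and relative errors (Theorem 4.2 of [18]). The learned algorithms of [2, 1, 17] attain the same weighted error, $O(N/B)$ in our normalization. To our knowledge, this is the best published bound.

These algorithms use one bit of each prediction, namely whether the score is above the cutoff. Yet the oracle of [18] returns a numerical score and is not told $B$. If it identifies the heavy-hitters for any table size one might choose, then it also carries information about the order of the mice.

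We use this order. Our algorithm counts a sample of the mice exactly, at a sampling rate that decreases along the oracle's ranking. It answers a query with the count of the next sampled element in that ranking. It never interprets the value of a score, so the scores need not resemble frequencies.

**Contributions.** Suppose that the oracle identifies the top $B$ elements and misses at most an $\eta$ fraction of the top $k$ for every larger $k$. The case $\eta=1$ is the hypothesis of [18] for one table size. The case $\eta=0$ is that hypothesis for every table size from $B$ upward.

- With $O(B+\log N)$ counters, all three bounds of [18] are multiplied by $\eta+1/B$, up to a logarithmic factor (Theorem 4.2). The weighted error incurs no such factor.
- For $\eta=1$ and $B=o(N)$, the relative error improves from $1/2$ to $\sqrt2-1$. This constant is optimal, and the absolute error $\ln(N/B)$ is optimal up to an additive logarithm of the word size (Theorem 5.2).
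- For every $\eta$, we prove lower bounds of the same form as the upper bounds (Theorem 5.1). They apply to all algorithms when space is counted in bits, and to comparison-based algorithms when space is counted in stored elements.

**Limitations.** The polynomial gains require an oracle whose order is informative below the cutoff. By Theorem 5.1, a yes/no oracle cannot provide them. For unrestricted algorithms, our upper bounds count words and our lower bounds count bits, so a gap polylogarithmic in the universe size remains. The best relative error needs an upper bound on $\eta$ at query time. We assume positive updates and, as in [2, 3], a fully random hash function. We report no experiments.

## 2 Related Work

**Traditional streaming algorithms.** Count-Sketch [6], Count-Min [9] and Misra–Gries [15] are the standard frequency estimators. Our sample builds on distinct sampling [11]. Keeping a bounded prefix at each of several sampling rates appears in the randomized waves of Gibbons and Tirthapura [12], and is closely related to Cohen's all-distances sketches [7]. We adopt this structure, order it by score, and choose the capacities to suit the three error measures. Conditioning on the hash values of earlier elements, as we do in the analysis, follows [7].

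| Algorithm | Oracle | Absolute | Relative | Weighted |
|---|---|---|---|---|
| [13], as analyzed in [18] | $\eta=1$ | $\frac NB$ | $\frac NB$ | $\frac NB\log\frac NB$ |
| Cutoff-Median [18] | $\eta=1$ | $\log\frac NB$ | $\frac12$ | $\frac NB$ |
| [2, 1, 17] | $\eta=1$ | | | $\frac NB$ |
| Theorem 4.2 | $\eta=1$ | $\log\frac NB$ | $\sqrt2-1$ | $\frac NB$ |
| Theorem 4.2 | any $\eta$ | $\eta\log\frac NB+\frac1B\log^2\frac NB$ | $\eta\log\frac2\eta+\frac1B$ | $(\eta+\frac1B)\frac NB$ |
| Theorem 4.2 | $\eta=0$ | $\frac1B\log^2\frac NB$ | $\frac1B$ | $\frac N{B^2}$ |

Table 1: Expected errors on Zipfian streams with $O(B)$ counters, for $\log N\le B=o(N)$. Constant factors are omitted, except in the two limiting relative errors. The errors of Cutoff-Median do not improve as $\eta$ decreases.

**Learning-based algorithms.** Aamand *et al.* analyzed learned sketches on Zipfian inputs [3]. They later obtained weighted error $O(N/B)$ with a truncated Count-Sketch [2] and with a learned Misra–Gries [1]. Schmierer and Bercea [17] obtain this bound by answering zero for all mice.

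Several works use more than one bit of a prediction. Bertsimas and Digalakis [5] learn from a stream prefix to place elements of similar frequency in a common bucket. Score ranges are used to partition Bloom filters in [20] and Count-Min sketches in [16]. Cohen, Geri and Pagh [8] sample by predicted frequency to estimate aggregate statistics. We are not aware of bounds like those of Theorem 4.2 in this literature.

Mapping scores to values is a form of calibration [21], and our query rule is a one-sided nearest-neighbor rule. Its analysis parallels the factor-two bound of Cover and Hart [10] and Stone's lemma [19].

## 3 Preliminaries

### 3.1 Notation

The stream consists of updates $(x,\Delta)$, where $\Delta>0$ and $x$ belongs to a universe of size $U$. It has $N$ distinct elements, with frequencies $f_1\ge\dots\ge f_N$. We call the index $i$ of an element its *rank*, and set $f_{N+1}:=0$. As in [18], an identifier and its count occupy $O(1)$ words. Logarithms are base 2 unless written $\ln$.

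### 3.2 Estimation Error

For estimates $\tilde f_1,\dots,\tilde f_N$, let

$$\mathrm{Err}_\gamma:=\frac1N\sum_{i=1}^N f_i^{\gamma}\,|\tilde f_i-f_i| .$$

The **absolute**, **weighted** and **relative** errors of [18] correspond to $\gamma=0$, $1$ and $-1$. We call the $i$th summand the *loss* on that element. Expectations are over the randomness of the algorithm.

### 3.3 The Oracle

The oracle assigns a fixed score to each element of the universe, with ties broken by identifier. List the $N$ stream elements by decreasing score. The index of an element in this list is its *position*, and $y_j$ denotes the frequency at position $j$. The algorithm can compare scores but is not given positions.

For a table size $B$, let $m_k$ be the number of elements of rank at most $k$ whose position exceeds $\max(k,B)$.

**Definition 3.1.** For $\eta\in[0,1]$, the oracle is *$(B,\eta)$-accurate* on a stream if $m_B=0$ and $m_k\le\eta k$ for all $k$.

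If $m_B=0$, then $m_k=0$ for all $k\le B$. Since $m_k\le k$ always holds, $(B,1)$-accuracy says only that the $B$ highest-scoring elements are the $B$ most frequent.

### 3.4 Zipfian Distribution

Following [18], we call a stream *Zipfian* if $f_i=N/i$ for all $i\le N$. The order of the updates is arbitrary. For $k<N$ we then have

$$f_k-f_{k+1}=\frac{N}{k(k+1)},\qquad f_k^2-f_{k+1}^2\le\frac{2N^2}{k^3},\qquad \frac{f_k-f_{k+1}}{f_k}=\frac1{k+1}. \tag{1}$$

For $k=N$, all three left-hand sides equal 1.

## 4 Learning-Based Cutoff-Successor Sketch

Section 4.1 explains the idea, Section 4.2 constructs the sample, Section 4.3 gives the query rule, and Section 4.4 analyzes the error.

### 4.1 Overview

Suppose that the oracle's order is correct and that we count about $b$ random elements among positions $k,\dots,2k$. An element in this range is then about $k/b$ positions away from the next counted one, so their frequencies differ by a factor $1+O(1/b)$.

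To turn this into an algorithm, we must sample according to positions that are unknown while the stream is read. We must also limit the damage from a misranked element, whose count is copied to its neighbors if it is sampled. We will show that each count is used at most once in expectation.

### 4.2 Streaming sample along the ranking

Fix integers $1\le b\le B\le N/2$. Here $B$ is the size of the cutoff table and $b$ controls the extra memory for the mice. Let $L:=\lceil\log(N/B)\rceil$. Appendix A removes the need to know $N$.

We keep tables $T_0,\dots,T_L$. Table $T_\ell$ has a sampling rate $\rho_\ell$ and a capacity $c_\ell$. Set $\rho_0:=1$, $c_0:=B$, $c_L:=\infty$, and

$$\rho_\ell:=\frac bB\,2^{-\ell}\quad(1\le\ell\le L),\qquad c_\ell:=1+\lceil b\,\alpha_\ell\rceil\quad(1\le \ell<L),$$

where

$$\alpha_\ell:=2^{-\ell/3}+\frac1L+2^{-(L-\ell)/3}.$$

The three terms of $\alpha_\ell$ serve the weighted, absolute and relative error, respectively. Let $h$ assign independent uniform values in $[0,1]$ to the elements.

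**Algorithm 1: Layered Sample**

```
for each update (x, Δ) do
    for each ℓ in {0, ..., L} with h(x) ≤ ρ_ℓ do
        T_ℓ[x] ← T_ℓ[x] + Δ              // a new entry starts at 0
        if |T_ℓ| > c_ℓ then evict the lowest-scoring element of T_ℓ
    if |T_L| ≥ 6b + 3 log N then          // overflow
        discard T_1, ..., T_L and maintain only T_0 from now on
```

An element is *stored* if it lies in some table at the end. For the run with the overflow rule disabled, define the *successor* $s(j)$ as the smallest stored position that is at least $j$. If there is none, put $s(j):=\infty$ and $y_\infty:=0$. Let

$$\Gamma_k:=\mathbb E\,\big|\{j: j\le k<s(j)\}\big| .$$

**Lemma 4.1 (successor sampling).** *For every stream and every oracle:*

*(a) Algorithm 1 holds $B+O(b+\log N)$ entries, all stored counts are exact, and overflow has probability at most $N^{-3}$.*

*(b) For every position $i\le N$, we have $\mathbb E\,|\{j:s(j)=i\}|\le1$.*

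*(c) For $k\le B$ we have $\Gamma_k=0$, and for $B<k\le N$,*

$$\Gamma_k=O\!\left(\frac1b\,\min\left\{\frac{k^{3/2}}{B^{1/2}},\ kL,\ k^{3/4}N^{1/4}\right\}\right).$$

Part (b) limits the effect of oracle mistakes, and part (c) bounds the gaps in the sample. The proof is in Appendix B.1.

### 4.3 Our Algorithm: The Cutoff-Successor Sketch

The query rule takes a closed interval $I$, which by default is $[0,\infty)$. The interval can be chosen after the stream has ended.

**Algorithm 2: Cutoff-Successor Sketch**

```
Process the stream with Algorithm 1.

Procedure Estimate(x, I)
    if x is stored then return its count
    a ← count of the highest-scoring stored element that scores below x
        (a ← 0 if there is none)
    return the point of I nearest to a
```

### 4.4 Analysis in the Zipfian case

**Theorem 4.2.** *Suppose that the stream is Zipfian, the oracle is $(B,\eta)$-accurate, and $1\le b\le B\le N/2$. Algorithm 2 holds $B+O(b+\log N)$ entries. With the default interval:*

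1. *The expected absolute error is at most $4\eta\ln(N/B)+O(\log^2(N/B)/b)$.*
2. *The expected weighted error is at most $(8\eta+O(1/b))\,N/B$.*
3. *The expected relative error is $O(\eta\log(N/B)+1/b)$.*

*Two other intervals give better relative error when $\eta$ is large.*

4. *With $I=[0,1/\eta]$ and $\eta>0$, the expected relative error is $O(\eta\log(2/\eta)+1/b)$.*
5. *Let $\beta:=B/N$ and $\mu:=\sqrt{2/(1+\beta^2)}$. With $I=\{\mu\}$, the absolute error is at most $\ln(N/B)$, the weighted error is at most $N/B$, and the relative error is at most*
$$\sqrt{2+2\beta^2}-1-\beta+O(1/N).$$

Table 1 takes $b=B$. For $B=\omega(\log N)$, taking $b$ to be a small constant fraction of $B$ gives the same rates with $(1+\epsilon)B$ entries, for any fixed $\epsilon>0$. Part 5 uses only the hypothesis of [18], where the relative error bound is proved for the constant answer 1.

We prove part 1 here and the other parts in Appendix B.2. All frequencies and answers lie in $[0,N]$, and all frequencies are at least 1. Each error is therefore at most $N^2$, and overflow adds at most $1/N\le1/b$ to its expectation. So we may disable the overflow rule. The default answer at position $j$ is then $y_{s(j)}$.

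The proof counts mistakes one cutoff at a time. Say that position $j$ is *over at $k$* if $y_j<f_k\le y_{s(j)}$, and *under at $k$* if $y_{s(j)}<f_k\le y_j$.

**Lemma 4.3.** *For a Zipfian stream and any oracle, the expected number of positions over at $k$ is at most $2m_k$. The expected number under at $k$ is at most $2m_k+\Gamma_k$.*

*Proof.* Positions $j\le B$ are stored, so we need only consider $j>B$. Define

$$P:=\{j>\max(k,B): y_j\ge f_k\},\qquad Q:=\{j: B<j\le k,\ y_j<f_k\}.$$

By definition, $|P|=m_k$. If $k\le B$, then $Q$ is empty. Otherwise the first $k$ positions contain exactly $m_k$ elements of rank greater than $k$. In both cases $|Q|\le m_k$.

If $j$ is over at $k$, then either $j\le k$ and $j\in Q$, or $j>k$ and $s(j)\in P$. If $j$ is under at $k$, then either $j>k$ and $j\in P$, or $s(j)\le k$ and $s(j)\in Q$, or $j\le k<s(j)$. By Lemma 4.1(b), the expected number of $j$ with $s(j)\in P$ is at most $|P|$, and likewise for $Q$. □

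For any nondecreasing function $\phi$, telescoping gives

$$|\phi(y_{s(j)})-\phi(y_j)|=\sum_{k=1}^N\big(\phi(f_k)-\phi(f_{k+1})\big)\,\mathbf 1[j\text{ is over or under at }k]. \tag{2}$$

Take $\phi(y)=y$ and sum over $j$. By (1), Lemma 4.3 and $m_N=0$,

$$\mathbb E\,\mathrm{Err}_0\le\sum_{k<N}\frac{4m_k+\Gamma_k}{k(k+1)}+\frac{\Gamma_N}{N}.$$

This inequality holds for every oracle. For a $(B,\eta)$-accurate one, the terms with $k\le B$ vanish. Using $\Gamma_k=O(kL/b)$ and $\Gamma_N=O(N/b)$, we obtain

$$\mathbb E\,\mathrm{Err}_0\le\Big(4\eta+O\big(\tfrac Lb\big)\Big)\sum_{B<k<N}\frac1{k+1}+O\big(\tfrac1b\big)\le4\eta\ln\frac NB+O\Big(\frac{\log^2(N/B)}b\Big).$$

This proves part 1.

## 5 Lower Bounds

We consider two kinds of randomized algorithms. Both know $N$, $\eta$ and the Zipf law, and both have a free read-only random string.

- An **$S$-bit algorithm** ends the stream in one of at most $2^S$ states. It may query the oracle without limit.
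- A **comparison-based algorithm with $S$ elements** may have a state of any size, which designates at most $S$ retained elements. Its answer depends on the queried element only through comparisons with the retained elements in the oracle's order.

Cutoff-Median, learned Misra–Gries and Algorithm 2 are comparison-based. In this section $U\ge2N$ and $\log N\le S\le\epsilon_0N$, where $\epsilon_0>0$ is a sufficiently small absolute constant.

**Theorem 5.1.** *Fix $\eta\in[0,1]$ and an algorithm of either kind. Each of the following holds on some Zipfian stream, with an oracle that is $(B,\eta)$-accurate for every $B\le S$.*

1. *The expected absolute error is $\Omega(\eta\log(N/S)+\log^2(N/S)/S)$.*
2. *The expected weighted error is $\Omega((\eta+1/S)\,N/S)$.*
3. *The expected relative error is $\Omega(\eta+1/S)$. If $\eta>0$ and $S\le N^{1/3}$, it is $\Omega(\eta\log(2/\eta)+1/S)$.*

Take $b=B$ and $S=\Theta(B)$. In the stated ranges, parts 1, 2 and 4 of Theorem 4.2 are then optimal up to constant factors among comparison-based algorithms. So is part 3 when $\eta=0$.

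For $\eta=1$, we can also determine the leading constants for unrestricted algorithms.

**Theorem 5.2.** *Fix an $S$-bit algorithm. Each of the following holds on some Zipfian stream, with an oracle that is $(B,1)$-accurate for every $B\le S$.*

1. *The expected absolute error is at least $\ln(N/S)-O(1)$.*
2. *The expected relative error is at least $\sqrt2-1-O((S/N)^{1/3})$.*

The proofs are in Appendices B.3 and B.4.

## A Additional Guarantees

### A.1 Arbitrary Streams and Oracles

The median used in [18] is the best constant answer for absolute error. Algorithm 2 competes with the best monotone function of the score, with no assumption on the frequencies or on the oracle's accuracy.

**Proposition A.1.** *Let $\mathrm{OPT}$ be the minimum of $\frac1N\sum_j|y_j-v_j|$ over $v_1\ge\dots\ge v_N\ge0$, and let $\bar f$ be the mean frequency. With the default interval,*

$$\mathbb E\,\mathrm{Err}_0\le2\,\mathrm{OPT}+O(L/b)\,\bar f .$$

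*Proof.* On overflow the error is at most $\bar f$, so overflow contributes at most $N^{-3}\bar f$. Now disable the overflow rule. Take an optimal $v$ and put $v_{N+1}=v_\infty=0$. Then

$$|y_{s(j)}-y_j|\le|y_j-v_j|+|y_{s(j)}-v_{s(j)}|+(v_j-v_{s(j)}).$$

Sum over $j$ and take expectations. The first term gives $N\cdot\mathrm{OPT}$. The second gives at most the same, by Lemma 4.1(b). The third gives

$$\sum_k(v_k-v_{k+1})\Gamma_k=O(L/b)\sum_kk(v_k-v_{k+1})=O(L/b)\sum_kv_k .$$

Finally, $\sum_kv_k\le N(\bar f+\mathrm{OPT})\le2N\bar f$, because $v=0$ is feasible. □

### A.2 Unknown Number of Elements

The value of $L$ can be raised during the stream. The rates do not depend on $L$, and the existing capacities only shrink as $L$ grows. The untruncated table $T_L$ contains every entry that $T_{L+1}$ needs. After filtering and truncating, the tables are therefore exactly those that the larger $L$ would have produced from the start.

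Distinct elements can be counted within a factor of 2, with failure probability $\delta$, in $O(\log(1/\delta))$ words [4]. Run such a counter independently of $h$, with $\delta=U^{-4}$. Let $\hat N$ be twice its running maximum. The set of elements seen changes at most $U$ times. So, except with probability $U^{-3}$, the value $\hat N$ always lies between the current number of distinct elements and four times that number.

Use $L=\max(1,\lceil\log(\hat N/B)\rceil)$ and the overflow limit $6b+4\log U$. The tail bound in Appendix B.1 and a union bound give overflow probability $O(U^{-3})$. The rest of the analysis needs only $2^L=\Theta(N/B)$ at the end of the stream. Parts 1–4 of Theorem 4.2 thus hold with $O(\log U)$ additional words.

## B Deferred Proofs

### B.1 Analysis of the Sample: Proof of Lemma 4.1

**Part (a).** Table $T_\ell$ always holds the $c_\ell$ highest-scoring elements seen so far that have hash value at most $\rho_\ell$, or all of them if there are fewer. An element of the final table was therefore admitted at its first update and never evicted, so its count is exact.

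Since $\sum_{1\le \ell<L}\alpha_\ell\le9$, the intermediate tables hold at most $9b+2L$ entries. The overflow rule bounds the size of $T_L$. Without that rule, $T_L$ only grows, and its final size is binomial with mean $N\rho_L\le b$. By the Chernoff bound, it reaches $R:=6b+3\log N$ with probability at most $(eb/R)^R\le2^{-R}\le N^{-3}$.

**The sampling process.** Write $h_j$ for the hash value at position $j$. Let $\lambda_j$ be the least $\ell$ such that fewer than $c_\ell$ positions $i<j$ have $h_i\le\rho_\ell$. It exists because $c_L=\infty$. Put $p_j:=\rho_{\lambda_j}$. These quantities have three properties.

- The value $p_j$ is determined by $h_1,\dots,h_{j-1}$, and $p_1\ge p_2\ge\cdots$.
- Position $j$ is stored if and only if $h_j\le p_j$, because the rates decrease with $\ell$.
- If $j$ is not stored, then $p_{j+1}=p_j$, because the count at level $\lambda_j$ does not change.

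It follows that, for $0\le d\le N+1-j$,

$$\Pr[s(j)\ge j+d]=\mathbb E\,(1-p_j)^d, \tag{3}$$

with the convention $0^0=1$.

**Part (b).** Fix $i$. Set $p_0:=1$ and $t_j:=\mathbb E(1-p_j)^{i-j}$ for $0\le j\le i$. By (3) and $p_{j-1}\ge p_j$,

$$\Pr[s(j)=i]=t_j-\mathbb E(1-p_j)^{i-j+1}\le t_j-t_{j-1}.$$

Summing over $1\le j\le i$ gives at most $t_i-t_0=1$.

**Part (c).** If $k\le B$, then position $k$ is stored, so $\Gamma_k=0$. Let $k>B$, so that $\lambda_k\ge1$. By (3) and monotonicity,

$$\Gamma_k=\sum_{j\le k}\mathbb E(1-p_j)^{k+1-j}\le\mathbb E\sum_{d\ge1}(1-p_k)^d\le\mathbb E\frac1{p_k}=\frac Bb\,\mathbb E\,2^{\lambda_k}. \tag{4}$$

Fix $1\le\ell<L$, and let $X$ count the positions $i<k$ with $h_i\le\rho_\ell$. The event $\lambda_k>\ell$ implies $X\ge c_\ell$. Markov's inequality gives

$$\Pr[\lambda_k>\ell]\le\frac{\mathbb E\,X(X-1)}{c_\ell(c_\ell-1)}\le\Big(\frac{k\rho_\ell}{b\alpha_\ell}\Big)^2=\Big(\frac{k/B}{2^\ell\alpha_\ell}\Big)^2 .$$

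The three terms of $\alpha_\ell$ show that $2^\ell\alpha_\ell\ge A\,2^{\theta\ell}$ for each of

$$(A,\theta)=(1,\tfrac23),\qquad(1/L,\,1),\qquad(2^{-L/3},\tfrac43).$$

Fix one such pair and put $u:=(k/(AB))^{1/\theta}\ge1$. Then $\Pr[\lambda_k>\ell]\le(u/2^\ell)^{2\theta}$. Since $2\theta\ge4/3$,

$$\mathbb E\,2^{\lambda_k}=2+\sum_{\ell=1}^{L-1}2^\ell\Pr[\lambda_k>\ell]\le2+\sum_{2^\ell\le u}2^\ell+u\sum_{2^\ell>u}(u/2^\ell)^{1/3}\le9u .$$

The three values of $u$ are $(k/B)^{3/2}$, $kL/B$ and $(k/B)^{3/4}2^{L/4}$. Substituting them into (4) and using $2^L\le2N/B$ proves the claim. □

### B.2 Analysis of Our Algorithm: Proof of Theorem 4.2

The space bound is Lemma 4.1(a), and part 1 was proved in Section 4.4.

**Weighted error (part 2).** For $a,y\ge0$ we have $y|a-y|\le|a^2-y^2|$. Apply (2) with $\phi(y)=y^2$, followed by (1) and Lemma 4.3:

$$\mathbb E\,\mathrm{Err}_1\le2N\sum_{B<k<N}\frac{4\eta k+\Gamma_k}{k^3}+\frac{\Gamma_N}N .$$

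The terms involving $\eta$ sum to at most $8\eta N/B$. By Lemma 4.1(c), the remaining terms are at most

$$O\Big(\frac{N}{b\sqrt B}\Big)\sum_{k>B}k^{-3/2}+O\Big(\frac1b\Big)=O\Big(\frac N{bB}\Big).$$

**Relative error (parts 3 and 4).** Suppose that answers for unstored elements are capped at $\tau\in[1,\infty]$. Fix a position $j$, and write $y=y_j\ge1$ and $a=y_{s(j)}$. The loss at $j$ is at most

$$\frac{|\min(a,\tau)-y|}{y}\le\big(\min(a,\tau)-\min(y,\tau)\big)_++\frac{(y-a)_+}{y}+\mathbf 1[y>\tau]. \tag{5}$$

The first term on the right bounds any overestimate, since $y\ge1$. The second bounds an underestimate when $y\le\tau$, and the third does so when $y>\tau$. We bound the expected average of each term over $j$.

The first term is the sum of $\min(f_k,\tau)-\min(f_{k+1},\tau)$ over the $k$ at which $j$ is over. No position is over at $N$. For $k<N$, this difference is at most $N/(k(k+1))$, and it vanishes when $k+1\le N/\tau$. By Lemma 4.3, the contribution is at most

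$$2\eta\sum_{\substack{B<k<N\\k+1>N/\tau}}\frac1{k+1}\le2\eta\big(1+\ln\min(\tau,N/B)\big).$$

The second term is the sum of $(f_k-f_{k+1})/y$ over the $k$ at which $j$ is under. For these $k$ we have $y\ge f_k$. By (1), Lemma 4.3 and the third bound of Lemma 4.1(c), the contribution is at most

$$\frac1N\sum_{k<N}\frac{2\eta k+\Gamma_k}{k+1}+\frac{\Gamma_N}N\le2\eta+O\Big(\frac{1}{bN^{3/4}}\Big)\sum_{k<N}k^{-1/4}+O\Big(\frac1b\Big)=2\eta+O\Big(\frac1b\Big).$$

The third term contributes at most $1/\tau$, because at most $N/\tau$ frequencies exceed $\tau$. Altogether,

$$\mathbb E\,\mathrm{Err}_{-1}\le2\eta\big(2+\ln\min(\tau,N/B)\big)+\frac1\tau+O\Big(\frac1b\Big).$$

Taking $\tau=\infty$ gives part 3, and taking $\tau=1/\eta$ gives part 4.

**A constant answer (part 5).** The top $B$ ranks are answered exactly. Every other element is answered exactly or by $\mu\in[1,\sqrt2]$. Since $|\mu-f_i|\le f_i$, the absolute error is at most $\sum_{B<i\le N}1/i\le\ln(N/B)$, and the weighted error is at most $N\sum_{i>B}i^{-2}\le N/B$.

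The function $x\mapsto|1-\mu x|$ is $\sqrt2$-Lipschitz and vanishes at $1/\mu\in[\beta,1]$. The relative error is therefore at most

$$\frac1N\sum_{B<i\le N}\Big|1-\frac{\mu i}N\Big|\le\int_\beta^1|1-\mu x|\,dx+\frac{\sqrt2}N=\frac1\mu+\frac{\mu(1+\beta^2)}2-1-\beta+\frac{\sqrt2}N .$$

For our choice of $\mu$, the first two terms on the right sum to $\sqrt{2+2\beta^2}$. □

### B.3 Proof of Theorem 5.1

All hard instances use one fixed oracle, which gives identifier $x\in\{1,\dots,2N\}$ the score $-x$. The stream is a function of independent random variables $Z_1,Z_2,\dots$. A lower bound on the expected error for this random stream implies the same bound for some fixed stream. When a bound is a sum of two terms, it suffices to prove each term separately.

We begin with the standard information argument for indexing problems (cf. [14]). For an $S$-bit algorithm, let $V$ consist of its final state and its random string. Then $V$ determines the answer for every identifier. Let $d_t$ be the total variation distance between the law of $(Z_t,V)$ and the product of its marginals.

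**Lemma B.1.** $\sum_td_t^2\le S$.

*Proof.* The $Z_t$ are independent of each other and of the random string. Measuring mutual information in bits, we get $\sum_tI(Z_t;V)\le I(Z_1,Z_2,\dots;V)\le S$. Pinsker's inequality gives $d_t^2\le I(Z_t;V)$. □

A *gadget* is an interval of identifiers whose frequencies depend on a single variable $Z_t$. Different gadgets are disjoint and use different variables. Identifiers absent from the stream incur no loss. We say that a gadget has *cost* $c$ if:

- every fixed assignment of answers has total loss at least $c$ on it with probability at least $1/2$ over $Z_t$; and
- every constant assignment has total loss at least $c$ on it for all values of $Z_t$.

**Lemma B.2.** *For an algorithm of either kind, any $n\ge16S$ gadgets of cost $c$ contribute at least $cn/(4N)$ to the expected error.*

*Proof.* An $S$-bit algorithm has loss at least $c$ on gadget $t$ with probability at least $1/2-d_t$. By Lemma B.1 and Cauchy–Schwarz, these $n$ values of $d_t$ sum to at most $\sqrt{nS}\le n/4$. For a comparison-based algorithm, at least $n-S$ gadgets contain no retained element, and the answers are constant on each of them. □

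**Bands and blocks.** A *band* is a range of ranks $(k,2k]$ with $S\le k\le N/2$. For an integer $1\le g\le k/2$, cut it into $\lfloor k/(2g)\rfloor\ge k/(4g)$ disjoint *blocks* of the form $(r,r+2g]$, possibly with a remainder. In each block, pair rank $r+i$ with rank $r+g+i$ for $1\le i\le g$.

Paired frequencies differ by at least $Ng/(4k^2)$, and every frequency $y$ in the band satisfies $y^\gamma\ge\frac12(N/k)^\gamma$. So if one answer is evaluated against both ranks of a pair, the two losses sum to at least

$$\delta:=\frac g{8k}\Big(\frac Nk\Big)^{1+\gamma}. \tag{6}$$

In the next two constructions, blocks receive intervals of identifiers in order of rank. Every rank outside the blocks receives one identifier in its correct place.

**The terms without $\eta$.** Give each block $3g$ consecutive identifiers. A fair bit decides whether the first $2g$ or the last $2g$ of them occur in the stream. Those that occur receive the ranks of the block in order. At most $3N/2$ identifiers are used, and the oracle orders the stream perfectly.

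The $i$th of the middle $g$ identifiers has rank $r+i$ or $r+g+i$, depending on the bit. For fixed answers, the losses under the two values of the bit therefore sum to at least $g\delta$. A constant answer has loss at least $g\delta$ under either value. Hence each block is a gadget of cost $g\delta/2$. We apply Lemma B.2 in three ways.

- *Weighted error.* Take $k=32S$ and $g=1$. There are $16S$ gadgets of cost $\Omega(N^2/S^3)$, so the error is $\Omega(N/S^2)$.
- *Relative error.* Take $g=\lfloor N/(64S)\rfloor$ and $k=32Sg$. There are $16S$ gadgets of cost $\Omega(N/S^2)$, so the error is $\Omega(1/S)$.
- *Absolute error.* Let $D:=\lfloor\log(N/(34S))\rfloor\le S$ and $q:=\lceil16S/D\rceil$, so that $16S\le qD\le17S$. For each $0\le i<D$, take $g=2^iD$ and $k=2qg$. These bands are disjoint and end by rank $2^D\cdot2qD\le N$. They contain $qD$ gadgets of cost $N/(64q^2)$, so the error is $\Omega(D/q)=\Omega(\log^2(N/S)/S)$.

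**The terms linear in $\eta$.** If $\eta<1/S$, these are dominated by the bounds just proved. Assume $\eta\ge1/S$. In a band with $k\ge64S$, take $g=\lfloor\eta k/2\rfloor\ge\eta k/4$.

Give each block $2g$ consecutive identifiers, and split them into $g$ adjacent pairs. The $i$th pair receives ranks $r+i$ and $r+g+i$ in uniformly random order. Elements move only within their block, so a cutoff inside a block has at most $2g\le\eta k$ misses, and other cutoffs have none. The oracle thus has the required accuracy.

The band contains at least $k/4\ge16S$ adjacent pairs, and each is a gadget of cost $\delta$. By (6) and Lemma B.2, the band contributes at least

$$\frac k{16N}\cdot\frac\eta{32}\Big(\frac Nk\Big)^{1+\gamma}=\frac\eta{512}\Big(\frac Nk\Big)^\gamma .$$

The band with $k=64S$ gives weighted error $\Omega(\eta N/S)$. The band with $k=\lfloor N/2\rfloor$ gives relative error $\Omega(\eta)$. Using all bands with $k=2^i\cdot64S\le N/2$ together gives absolute error $\Omega(\eta\log(N/S))$.

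**The term $\eta\log(2/\eta)$.** Let $S\le N^{1/3}$. We may assume that $\eta$ is below a small absolute constant, since otherwise $\Omega(\eta)$ suffices. We may also assume $\eta\ge S^{-3/2}$, since otherwise $\eta\log(2/\eta)=O(\eta^{2/3})=O(1/S)$.

Put $q:=\lceil1/\eta\rceil\ge4$ and $K:=\max(\eta N,32Sq)$. Use the bands $(k,2k]$ for which $k$ is a power of two in $[K,N/16]$. Since

$$N/K\ge\min(1/\eta,\ \eta S^2/64)\ge\eta^{-1/3}/64,$$

there are $\Omega(\log(1/\eta))$ such bands.

Start with identifier $i$ having rank $i$ for all $i\le N$. Cut each band into $\lfloor k/q\rfloor\ge k/(2q)\ge16S$ groups of $q$ consecutive identifiers. Assign each group its own partner identifier in $(N/2,N]$. Independently in each group, a uniformly random member exchanges ranks with the partner. Call this member the *impostor*.

An element missed at a cutoff $k'$ comes from a group that starts at or before $k'$, and each group supplies at most one. All groups start after identifier $q$, so there are at most $k'/q\le\eta k'$ such groups. The oracle again has the required accuracy.

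Within a group, the impostor has frequency below 2, and the other members have frequency at least $F:=N/(2k)$. Our choice of bands gives $8\le F\le q$. Call an answer *high* if it is at least $F/2$, and *low* otherwise. There are two cases.

- At least half of the answers are high. Then the impostor receives a high answer with probability at least $1/2$, and with certainty if the answers are constant. Its loss is then at least $F/4-1\ge F/8$.
- More than half are low. Then at least $q/2-1\ge q/4$ members other than the impostor have loss at least $1/2$ each. The total is at least $q/8\ge F/8$.

So each group is a gadget of cost $N/(16k)$. By Lemma B.2, each band contributes at least $1/(128q)=\Omega(\eta)$. Summing over the bands completes the proof. □

### B.4 Proof of Theorem 5.2

We use the same oracle and Lemma B.1. Identifier $i\le N$ has rank $i$ unless stated otherwise. Both constructions leave the first $S$ identifiers unchanged, which gives the required accuracy.

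**Absolute error.** For each $S<i\le N/2$, a fair bit $Z_i$ decides whether identifiers $i$ and $N+1-i$ exchange ranks. Let $G_i:=f_i-f_{N+1-i}$, so that $N/i-2\le G_i\le N/i$.

Clipping both answers to $[f_{N+1-i},f_i]$ cannot increase the loss. After clipping, the loss on the pair lies in $[0,2G_i]$, and its mean is exactly $G_i$ when $Z_i$ is independent of the answers. Its true mean is therefore at least $G_i(1-2d_i)$. By Cauchy–Schwarz and Lemma B.1,

$$\mathbb E\,\mathrm{Err}_0\ge\sum_{S<i\le N/2}\frac1i-1-2\Big(\sum_{i>S}\frac1{i^2}\Big)^{1/2}\Big(\sum_id_i^2\Big)^{1/2}\ge\ln\frac NS-O(1).$$

**Relative error.** Let $q:=\lfloor(N/S)^{1/3}\rfloor$ and $n:=\lfloor N/(q+1)\rfloor\ge S$. For $1\le t\le n$, form the group $\{t+in:1\le i\le q\}$, and permute its ranks by a uniformly random cyclic shift $Z_t$.

An answer $a$ for an element of rank $xN$ has loss $|1-ax|\ge\psi_a(x):=\min(1,|1-ax|)$. Direct integration gives

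$$\int_0^1\psi_a(x)\,dx=\begin{cases}1&a\le0,\\1-a/2&0\le a\le1,\\1/a+a/2-1&1\le a\le2,\\1-1/a&a\ge2.\end{cases}$$

In every case this is at least $\sqrt2-1$.

For a fixed identifier in group $t$, the normalized rank $x$ is uniform on the points $(t+in)/N$ with $1\le i\le q$. The $i$th point is within $O(1/q)$ of $i/q$. So the distribution function of $x$ is within $O(1/q)$ of the uniform one on $[0,1]$. Since $\psi_a$ has total variation at most 2, integration by parts gives

$$\mathbb E\,\psi_a(x)\ge\sqrt2-1-O(1/q)$$

for every fixed $a$.

The average truncated loss in a group lies in $[0,1]$. Passing from the product law to the true law of $(Z_t,V)$ therefore lowers its mean by at most $d_t$. By Lemma B.1, the average of the $d_t$ is at most $\sqrt{S/n}=O(1/q)$. The groups cover a $1-O(1/q)$ fraction of the elements, so

$$\mathbb E\,\mathrm{Err}_{-1}\ge\sqrt2-1-O(1/q)=\sqrt2-1-O\big((S/N)^{1/3}\big).\qquad\square$$
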